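\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\T}{^{\top}}

\title{The exact price of a prescribed degree of stability\\ in continuous-time LQG systems with time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degree of stability $\alpha$ is usually enforced by an exponentially growing weight in a quadratic cost. Under persistent noise that cost is infinite, so it does not tell which controller is best. We minimize the ordinary cost rate instead, with the decay rate $\alpha$ as a constraint and the overshoot constant left free. For a controllable continuous-time plant with a known state and a detectable cost, we find the exact infimum over all memoryless feedback laws with bounded derivatives, including nonlinear and time-varying ones. It follows from a semidefinite program or, in a degenerate case, equals the unconstrained optimum. Periodic linear gains approach it. It grows at most linearly in $\alpha$, whereas the cost of the best constant gain can grow cubically for a double integrator. The dual result gives the least mean squared error of a linear observer with a prescribed convergence rate. When the controller and observer gains of a controllable and observable plant vary jointly, with no common bound on their size, the price drops to zero.
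\end{abstract}

\noindent\emph{Key words:} Linear systems, LQG, prescribed degree of stability, periodic feedback, semidefinite programming, Fisher information.

\section{Introduction}

We study the plant
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t)+v(t),\qquad y(t)=Cx(t)+w(t),
\end{equation}
understood in the It\^o sense, with $x(t)\in\mathbb R^n$. The Gaussian white noises $v$ and $w$ have intensities $V\succeq0$ and $W\succ0$. They are independent of each other and of the Gaussian initial state $x_0$. Given weights $Q\succeq0$ and $R\succ0$, performance is measured by the cost rate
\begin{equation}\label{eq:cost}
J=\limsup_{T\to\infty}\frac1T\,\ex\int_0^T\big(x\T Qx+u\T Ru\big)\,dt .
\end{equation}

A designer usually also wants perturbations to die out at a given speed. We say that a closed loop has \emph{degree of stability} $\alpha>0$, with \emph{overshoot} $M$, if almost surely any two of its solutions driven by the same noise satisfy
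\begin{equation}\label{eq:degree}
|x(t)-x'(t)|\le Me^{-\alpha(t-t_0)}\,|x(t_0)-x'(t_0)|,\qquad t\ge t_0\ge0 .
\end{equation}
For a linear closed loop with transition matrix $\Phi$, this means $\|\Phi(t,t_0)\|\le Me^{-\alpha(t-t_0)}$.

When the state is known, we call a memoryless law $u=\varphi(t,x)$ \emph{admissible} if it is piecewise continuous in $t$ and $C^3$ in $x$, and if $\varphi(t,0)$ and the $x$-derivatives of orders one to three are bounded. The bounds may depend on the law. This includes $u=-F(t)x$ for every bounded piecewise continuous gain. We want to know
\begin{equation}\label{eq:Jalpha}
J_\alpha=\inf\big\{J:\ \varphi\text{ is admissible and \eqref{eq:degree} holds for some }M\big\}.
\end{equation}

Our main result determines $J_\alpha$ whenever $(A,B)$ is controllable and $(A,Q)$ is detectable. Let $J(F)$ be the cost rate of a constant stabilizing gain $F$, let $[a]_+=\max(a,0)$, and put
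\begin{equation}\label{eq:sigma}
S=BR^{-1}B\T,\qquad \sigma=\max\{r\ge0:\ V\succeq rS\}.
\end{equation}
We prove that
\[
J_\alpha=\min_F\Big\{J(F)+\frac\sigma2\big[n\alpha+\tr(A-BF)\big]_+\Big\},
\]
and that for $\sigma>0$ this minimum is the value of a semidefinite program. Thus a constraint on the slowest mode turns into a penalty on the sum of the poles. For $\sigma>0$ we also determine when a constant gain reaches $J_\alpha$, and how the overshoot of linear laws must grow when none does. We then solve the corresponding problems for an observer and for a controller/observer pair.

\section{Related work}

Anderson and Moore \cite{AM69}, \cite[Section 3.5]{AM90} showed that the weight $e^{2\alpha t}$ in a noise-free quadratic cost places the closed-loop poles to the left of $-\alpha$. Bijl and Sch\"on \cite{BS}, whose paper is our starting point, derived constant controller and observer gains for this weighted cost in the presence of noise. They also noted that it diverges for $\alpha\ge0$. So for the very exponents that prescribe a degree of stability, the weighted cost no longer ranks controllers. The estimation version of our question, least mean squared error at a prescribed convergence rate, was considered by Rusnak \cite{Rusnak}, as discussed in \cite{BS}.

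The closest earlier work is on $H_2$ design with regional pole constraints. Haddad and Bernstein \cite{HB} and Wang and Bernstein \cite{WB} give Riccati-type design conditions, and Chilali and Gahinet \cite{CG} use a common Lyapunov matrix to obtain convex sufficient conditions. Near-optimal stabilizing gains for a discounted cost are constructed in \cite{dB}. These methods produce time-invariant controllers, and with them upper bounds on the optimal cost. We know of no earlier determination of \eqref{eq:Jalpha}.

Several of our tools are borrowed. Periodic feedback can assign Floquet multipliers \cite{Bru} and even whole transition matrices \cite{Bro,AG}. That mixing of directions leaves the trace as the only obstruction to stability is familiar from vibrational control \cite{Mee} and from stabilization by noise \cite{ACW}. Occasional exchanges of fast and slow directions go back to Millionshchikov and Ma\~n\'e; see \cite{BV}. Our lower bound uses de Bruijn's identity \cite{Stam}, and costs containing the divergence of the drift appear in stochastic mechanics \cite{GM}. Convexity of the unconstrained problem in the second moments of $(x,u)$ is standard; see for instance \cite{ZPT}. We add the score of the state density to these moments and show that the resulting bound is exact.

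\section{Summary of known results}

For a constant gain $F$ with $A_F=A-BF$ Hurwitz, define $X_F$ and $\Sigma_F$ by
\begin{equation}\label{eq:lyap}
A_F\T X_F+X_FA_F+Q+F\T RF=0,\qquad A_F\Sigma_F+\Sigma_FA_F\T+V=0 .
\end{equation}
Then $J(F)=\tr(X_FV)$, and $\nabla J(F)=2(RF-B\T X_F)\Sigma_F$ \cite{LA}. When the state is not known, we use the observer
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+Bu+K(t)\,(y-C\hat x),\qquad e=\hat x-x .
\end{equation}
Without a constraint on the decay rate, the optimal gains are classical.

\begin{thm}\label{th:lqg}
Let $(A,B)$ be stabilizable and $(A,Q)$ detectable. The equation $A\T X+XA+Q-XSX=0$ has a unique solution $X_*\succeq0$, and $F_*=R^{-1}B\T X_*$ is stabilizing. With $J_*=\tr(X_*V)$, every causal law that keeps $\ex|x|^2$ bounded satisfies
\begin{equation}\label{eq:square}
J=J_*+\limsup_{T\to\infty}\frac1T\,\ex\int_0^T(u+F_*x)\T R(u+F_*x)\,dt .
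\end{equation}
Suppose also that $(A,C)$ is detectable and $(A,V)$ is stabilizable. Among such laws that use only $y$, the least cost rate $J_{\rm LQG}$ is attained by $u=-F_*\hat x$ with the steady-state Kalman gain $K_*$, and $A-K_*C$ is Hurwitz.
\end{thm}
\begin{proof}
See \cite[Chapters 3--5]{KS}.
\end{proof}

Next, a bounded gain can rotate the state space at will.

\begin{thm}\label{th:rot}
Let $(A,B)$ be controllable. There are $t_r,c>0$ such that every $O\in SO(n)$ is the transition matrix of $A-BF(t)$ over $[0,t_r]$ for some piecewise continuous gain with $\|F(t)\|\le c$.
\end{thm}
\begin{proof}
We recall the construction of \cite{Bro} and \cite[Section 2]{AG}, because we need the uniform bound. Choose $F_c$ so that $A_c=A-BF_c$ has distinct eigenvalues in $2\pi i\mathbb Z$. Then $e^{A_c}=I$. Put
\[
G(t)=\int_0^te^{-A_ct'}BB\T e^{-A_c\T t'}dt',\qquad \Psi(t)=e^{A_ct}\big(I+G(t)G(1)^{-1}(O-I)\big).
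\]
If $\|O-I\|\le\delta$ for a small fixed $\delta$, then $\Psi(t)^{-1}$ exists and is uniformly bounded on $[0,1]$. The gain $F_c-B\T e^{-A_c\T t}G(1)^{-1}(O-I)\Psi(t)^{-1}$ has transition matrix $\Psi(t)$, and $\Psi(1)=O$. Every rotation is a product of $\lceil\pi/\delta\rceil$ such small rotations.
\end{proof}

Finally, we need the entropy balance of the closed loop.

\begin{thm}\label{th:ent}
Let $\varphi$ be admissible, $b=Ax+B\varphi(t,x)$ and $x_0\sim\mathcal N(0,I)$. Then $x(t)$ has a positive $C^2$ density $p_t$, the score $s=-\nabla\log p_t(x(t))$ is square integrable, and
\[
\ex[sx\T]=I,\qquad \ex[s\T b]=\ex[\dv b].
\]
The entropy $h(t)=-\int p_t\log p_t\,dx$ is locally absolutely continuous, with $\dot h=\ex[s\T b]+\frac12\ex[s\T Vs]$.
\end{thm}
\begin{proof}
This is de Bruijn's identity with a drift. Since $V$ may be singular, we check the regularity. Fix a bounded time interval, and let constants depend on it and on $\varphi$.

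For a fixed noise path $\omega$, the map $x_0\mapsto x(t)$ is a $C^3$ diffeomorphism. By the variational equations, this map and its inverse $\chi$ have derivatives of orders one to three bounded independently of $\omega$. The conditional density is $p^\omega=p_0(\chi)\det\nabla\chi$. Its first two derivatives are bounded by $c(1+|\chi|^2)p^\omega$, which is itself bounded. Hence $p_t=\ex\,p^\omega$ is positive, bounded and $C^2$, and it is integrable against polynomials together with its first two derivatives. Jensen's inequality gives
\[
\int\frac{|\nabla p_t|^2}{p_t}\le\ex\int\frac{|\nabla p^\omega|^2}{p^\omega}\le c,\qquad \log p_t(x)\ge\ex\log p^\omega(x)\ge-c(1+|x|^2).
\]
These bounds justify integration by parts, which gives the first two identities. They also allow us to multiply the Fokker--Planck equation $\partial_tp=-\dv(bp)+\frac12\tr(V\nabla^2p)$ by $-(1+\log p)$ and integrate by parts, which gives the third.
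\end{proof}

\section{Optimizing the cost rate with a known state}

From now on, $c$ denotes positive constants that may change from line to line and depend only on the system matrices, the noise intensities, the weights and $\alpha$. The same convention applies to $O(\cdot)$. For stabilizing $F$ we write
\[
f(F)=J(F)+\frac\sigma2\,[n\alpha+\tr A_F]_+ .
\]

\begin{thm}\label{th:main}
Let $(A,B)$ be controllable, $(A,Q)$ detectable and $\alpha>0$. Then
\begin{equation}\label{eq:main}
J_\alpha=\min_Ff(F).
\end{equation}
For every sufficiently large $M$, some periodic linear gain has degree of stability $\alpha$, overshoot $M$ and cost rate at most $J_\alpha+c/\log M$.

If $\sigma=0$, then $J_\alpha=J_*$. If $\sigma>0$, the minimizer $\bar F$ is unique. It is the only stabilizing gain that satisfies, for some $\mu\in[0,\sigma/2]$,
\begin{equation}\label{eq:stat}
F=R^{-1}B\T\Big(X_F+\frac\mu2\Sigma_F^{-1}\Big),\qquad \mu\,(n\alpha+\tr A_F)=\frac\sigma2\,[n\alpha+\tr A_F]_+ .
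\end{equation}
In that case $J_\alpha$ is also the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\Sigma,Y,U,\Xi,\Gamma}\quad&\tr(Q\Sigma)+\tr(RU)\\
\text{subject to}\quad&\begin{bmatrix}\Sigma&Y\T&I\\ Y&U&\Xi\\ I&\Xi\T&\Gamma\end{bmatrix}\succeq0,\qquad A\Sigma+\Sigma A\T+BY+Y\T B\T+V=0,\\
&\tr(A+B\Xi)\le-n\alpha,\qquad \tr(A+B\Xi)+\tfrac12\tr(V\Gamma)\le0,
\end{aligned}
\end{equation}
and every optimal solution gives $\bar F=-Y\Sigma^{-1}$.
\end{thm}

\begin{proof}
We begin with two observations. First, $\sigma$ is the least value of the generalized Rayleigh quotient $\eta\T V\eta/\eta\T S\eta$. It is attained, as one sees by maximizing $\eta\T S\eta/\eta\T(V+S)\eta$ on the range of $V+S$. We fix $\eta$ with
\begin{equation}\label{eq:eta}
\eta\T S\eta=1,\qquad \eta\T V\eta=\sigma .
\end{equation}

Second, an admissible law satisfying \eqref{eq:degree} keeps $\ex|x(t)|^2$ bounded. Let $x^{j}$ be the solution that starts from $0$ at the integer time $j$. By Gronwall's inequality, its second moment on $[j,j+1]$ is bounded uniformly in $j$. For $t\ge j+1$ we have $|x^j(t)-x^{j+1}(t)|\le Me^{-\alpha(t-j-1)}|x^j(j+1)|$, and also $|x(t)-x^0(t)|\le Me^{-\alpha t}|x_0|$. Summing these differences proves the claim. Since $\varphi$ is Lipschitz, the last estimate also shows that $J$ does not depend on the distribution of $x_0$.

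If $\sigma=0$, Theorem~\ref{th:lqg} now gives $J_\alpha\ge J_*=\min f$, and we put $\bar F=F_*$. Steps 1--5 treat $\sigma>0$. Steps 6 and 7 prove the upper bound for every $\sigma\ge0$.

\medskip\noindent\emph{Step 1: a minimizer exists.}
Since $V\succeq\sigma S$, the pair $(A_F,V)$ is controllable for every $F$. In particular, $\Sigma_F\succ0$ for stabilizing $F$.

Take stabilizing gains $F_j$ with bounded cost, and choose $H$ with $A-HQ$ Hurwitz. Writing $\dot x=(A-HQ)x+HQx+Bu+v$ shows that the stationary second moments of $(x,u)$ are bounded. Along a subsequence they converge to a matrix $\left[\begin{smallmatrix}\Sigma&Y\T\\ Y&U\end{smallmatrix}\right]\succeq0$ that satisfies the equality constraint in \eqref{eq:sdp}.

Suppose that $\Sigma\xi=0$. Then $Y\xi=0$, and the equality constraint gives $\xi\T V\xi=0$. Hence $V\xi=0$ and $B\T\xi=0$. Applying the constraint to $\xi$ now gives $\Sigma A\T\xi=0$. So $\ker\Sigma$ is an $A\T$-invariant subspace of $\ker B\T$, and controllability forces $\Sigma\succ0$.

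Along the subsequence, $F_j$ therefore converges to $F=-Y\Sigma^{-1}$, and $A_F\Sigma+\Sigma A_F\T+V=0$. As $(A_F,V)$ is controllable, $A_F$ is Hurwitz. Thus the sublevel sets of $J(F)$ are compact, and $f$ has a minimizer. Its first-order condition is $\nabla J(F)=\mu B\T$, where $\mu$ is a subgradient of $\frac\sigma2[\cdot]_+$ at $n\alpha+\tr A_F$. This is \eqref{eq:stat}.

\medskip\noindent\emph{Step 2: completing the square.}
Let $(\bar F,\mu)$ be any stabilizing solution of \eqref{eq:stat} with $\mu\in[0,\sigma/2]$. Write $\bar A,\bar X,\bar\Sigma$ for its matrices, and set
\[
N=\bar\Sigma^{-1},\qquad \tau=\sigma-\mu\ge\sigma/2,\qquad P=\bar X-\tfrac\tau2N .
\]
From \eqref{eq:lyap},
\begin{equation}\label{eq:N}
N\bar A+\bar A\T N=-NVN,\qquad \tr(NV)=-2\tr\bar A .
\end{equation}
Consider any square integrable random vectors $(x,u,s)$ with $\ex[sx\T]=I$, and define
\begin{align*}
\mathcal C&=\ex[x\T Qx+u\T Ru],&\mathcal L&=\ex[(Ax+Bu)x\T+x(Ax+Bu)\T]+V,\\
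\mathcal D&=\ex[s\T(Ax+Bu)],&\mathcal H&=\mathcal D+\tfrac12\ex[s\T Vs].
\end{align*}
Put $\tilde u=u+\bar Fx$ and $\tilde s=s-Nx$, so that $Ax+Bu=\bar Ax+B\tilde u$. Equations \eqref{eq:lyap} and \eqref{eq:stat} give
\begin{align}
\mathcal C+\tr(\bar X\mathcal L)&=J(\bar F)+\ex[\tilde u\T R\tilde u-\mu\,x\T NB\tilde u],\label{eq:i1}\\
\mathcal D&=\tr\bar A+\ex[x\T NB\tilde u+\tilde s\T B\tilde u].\label{eq:i2}
\end{align}
By \eqref{eq:N} and $\ex[sx\T]=I$,
\begin{align*}
\tfrac12\tr(N\mathcal L)&=-\tr\bar A+\ex[x\T NB\tilde u-\tfrac12x\T NVNx],\\
\tfrac12\ex[s\T Vs]&=-2\tr\bar A+\tfrac12\ex[\tilde s\T V\tilde s-x\T NVNx].
\end{align*}
Together with \eqref{eq:i2}, these yield
\begin{equation}\label{eq:i3}
\mathcal H-\tfrac12\tr(N\mathcal L)=\ex[\tilde s\T B\tilde u+\tfrac12\tilde s\T V\tilde s].
\end{equation}
Add \eqref{eq:i1}, $\mu$ times \eqref{eq:i2} and $\tau$ times \eqref{eq:i3}, and use the second part of \eqref{eq:stat}. The result is the central identity
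\begin{equation}\label{eq:key}
\mathcal C+\mu(\mathcal D+n\alpha)+\tau\mathcal H+\tr(P\mathcal L)=f(\bar F)+\theta,
\end{equation}
where
\begin{align}
\theta&=\ex\big[\tilde u\T R\tilde u+\sigma\tilde s\T B\tilde u+\tfrac\tau2\tilde s\T V\tilde s\big]\nonumber\\
&=\ex\big|R^{1/2}\big(\tilde u+\tfrac\sigma2R^{-1}B\T\tilde s\big)\big|^2+\ex\big[\tilde s\T\big(\tfrac\tau2V-\tfrac{\sigma^2}4S\big)\tilde s\big]\ \ge\ 0 .\label{eq:theta}
\end{align}
The last inequality holds because $\tau\ge\sigma/2$ and $V\succeq\sigma S$.

\medskip\noindent\emph{Step 3: the semidefinite program.}
A feasible block matrix in \eqref{eq:sdp} is the second-moment matrix of a triple $(x,u,s)$ with $\ex[sx\T]=I$. The objective is $\mathcal C$, and the other constraints read $\mathcal L=0$, $\mathcal D\le-n\alpha$ and $\mathcal H\le0$. So \eqref{eq:key} gives $\mathcal C\ge f(\bar F)+\theta$.

Conversely, let $F$ be stabilizing and $d=[n\alpha+\tr A_F]_+$. Take $x\sim\mathcal N(0,\Sigma_F)$ and an independent scalar $\zeta\sim\mathcal N(0,2d/\sigma)$, and put
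\begin{equation}\label{eq:triple}
u=-Fx-\tfrac\sigma2R^{-1}B\T\eta\,\zeta,\qquad s=\Sigma_F^{-1}x+\eta\,\zeta .
\end{equation}
Using \eqref{eq:eta} and $\tr(\Sigma_F^{-1}V)=-2\tr A_F$, we find
\[
\mathcal L=0,\qquad\mathcal D=\tr A_F-d\le-n\alpha,\qquad\mathcal H=0,\qquad\mathcal C=f(F).
\]
Hence every solution of \eqref{eq:stat} minimizes $f$, and \eqref{eq:sdp} has the value $\min f$.

\medskip\noindent\emph{Step 4: uniqueness.}
Let $\kappa=0$ if $\mu<\sigma/2$, and $\kappa=\sigma/2$ otherwise. For any triple as in Step 2, define
\[
u'=\tilde u+\kappa R^{-1}B\T\tilde s,\qquad A'=\bar A+\kappa SN,\qquad \Delta=\ex[xx\T]-\bar\Sigma .
\]
We claim that $A'$ is Hurwitz and that
\begin{equation}\label{eq:rigid}
\ex|u'|^2\le c\,\theta,\qquad \mathcal L=A'\Delta+\Delta(A')\T+B\,\ex[u'x\T]+\ex[x(u')\T]B\T .
\end{equation}
The equality follows from $\ex[\tilde sx\T]=-N\Delta$. If $\mu<\sigma/2$, then $A'=\bar A$. Replacing $V$ by $\sigma S$ in $\theta$ and minimizing over $\tilde s$ gives $\theta\ge(1-\frac{\sigma}{2\tau})\ex[\tilde u\T R\tilde u]$, with a positive factor. This proves the claim in that case.

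If $\mu=\sigma/2$, the inequality follows from \eqref{eq:theta}. Here $A'=A-SP$. With $V'=V-\sigma S\succeq0$, substitution in \eqref{eq:N} and \eqref{eq:lyap} gives
\[
NA'+(A')\T N=-NV'N,\qquad PA'+(A')\T P+Q+PSP=\tfrac\sigma4NV'N .
\]
Suppose that $A'\xi=\lambda\xi$ with $\xi\ne0$ and $\operatorname{Re}\lambda\ge0$. The first equation forces $\operatorname{Re}\lambda=0$ and $V'N\xi=0$. The second then forces $Q\xi=0$ and $SP\xi=0$. So $A\xi=\lambda\xi$, which contradicts detectability. The claim follows.

An optimal solution of \eqref{eq:sdp} has $\theta=0$ and $\mathcal L=0$. By \eqref{eq:rigid} it has $u'=0$ and $\Delta=0$. Then $\ex[\tilde sx\T]=0$, so $\ex[\tilde ux\T]=0$, which says that $Y=-\bar F\Sigma$. Applying this to \eqref{eq:triple} for any minimizer $F$ of $f$ gives $F=\bar F$.

\medskip\noindent\emph{Step 5: no admissible law does better.}
Let $\varphi$ satisfy \eqref{eq:degree}. We may take $x_0\sim\mathcal N(0,I)$. Apply \eqref{eq:key} at each time to the state, the input and the score of Theorem~\ref{th:ent}. Then
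\[
\mathcal L=\frac d{dt}\ex[xx\T],\qquad \mathcal H=\dot h,\qquad \mathcal D=\ex[\dv b].
\]
The second moments are bounded, and so the entropy is bounded from above. By \eqref{eq:degree}, the Jacobian of $x_0\mapsto x(T)$ has norm at most $Me^{-\alpha T}$. Liouville's formula for its determinant gives
\[
\int_0^T(\mathcal D+n\alpha)\,dt\le n\log M .
\]
Since $\mu,\tau\ge0$, averaging \eqref{eq:key} over time yields
\begin{equation}\label{eq:lower}
J\ \ge\ f(\bar F)+\limsup_{T\to\infty}\frac1T\int_0^T\theta(t)\,dt\ \ge\ f(\bar F).
\end{equation}

\medskip\noindent\emph{Step 6: a pulse that contracts volume at price $\sigma/2$.}
Given $L>0$, we use on the interval $[-\frac14,\frac14]$ the gain
\[
F(t)=k(t)\,R^{-1}B\T\eta\eta\T,\qquad k(t)=\frac1{t^2+\varepsilon^2},
\]
with $\varepsilon>0$ chosen so that $\int k\,dt=L$. The closed-loop matrix is $A-k\Pi$, where $\Pi=S\eta\eta\T$ is a projection of trace one. The transition matrix of the pulse thus has determinant $\exp(\frac12\tr A-L)$.

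Let $\Sigma(t)=\ex[xx\T]$ and $\rho=1+\tr\Sigma(-\frac14)$. The term $-k\Pi x$ can only decrease $|\Pi x|^2+|(I-\Pi)x|^2$. Hence all transition matrices within the pulse are $O(1)$, and $\Sigma(t)=O(\rho)$, uniformly in $L$.

Put $m=\eta\T\Sigma\eta$ and $r=(I-\Pi)\Sigma\eta$, so that $\Sigma\eta=mS\eta+r$. Because $\Pi\T\eta=\eta$, the Lyapunov differential equation gives
\[
\dot m=-2km+\sigma+2\eta\T A\Sigma\eta,\qquad \dot r=-kr+O(\rho).
\]
We have $\dot k=-2tk^2$, $|2t|\le\frac12$ and $k(-\frac14)\le16$. So each of $z=km$ and $z=k|r|$ starts at $O(\rho)$ and satisfies $\dot z\le k(c\rho-z/2)$. Both therefore remain $O(\rho)$, and so does $k\Sigma\eta$. For $g=km$ this gives the sharper equation
\[
\dot g=-2(1+t)\,kg+\sigma k+O(\rho).
\]
Since $\ex[u\T Ru]=k^2m=kg$, the expected input cost of the pulse is
\[
\int\frac{\sigma k-\dot g+O(\rho)}{2(1+t)}\,dt=\frac\sigma2\int k\Big(1-t+\frac{t^2}{1+t}\Big)dt+O(\rho)=\frac\sigma2L+O(\rho).
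\]
Here we integrated $\dot g$ by parts, and used that $k$ is even and $t^2k\le1$. The state cost is $O(\rho)$.

\medskip\noindent\emph{Step 7: the periodic gain.}
Let $d=[n\alpha+\tr\bar A]_+$. A period of length $T$ has three phases:
\begin{enumerate}
\item the constant gain $\bar F$, for a time $T-\frac12-t_r$;
\item the pulse, with $L=dT+(\frac12+t_r)|\tr\bar A|+\frac12|\tr A|$;
\item a rotation from Theorem~\ref{th:rot}.
\end{enumerate}
By the choice of $L$, the transition matrix $\Phi_1$ of the first two phases satisfies $0<\det\Phi_1\le e^{-n\alpha T}$. Take a singular value decomposition $\Phi_1=O_1\Lambda O_2\T$. Let $Z$ be the permutation matrix of an $n$-cycle, with one sign changed if needed to make $\det Z=1$. In the third phase we use the rotation $O_2ZO_1\T\in SO(n)$. Then
\[
\Phi(nT,0)=O_2(Z\Lambda)^nO_2\T=\pm\det(\Phi_1)\,I,
\]
because in $n$ periods each coordinate meets each singular value once. By periodicity, $\Phi(t+nT,t)$ is similar to this scalar matrix, and hence equal to it, for every $t$. Transition matrices within a phase are $O(1)$, and so are those over intervals of length at most $nT$. It follows that \eqref{eq:degree} holds with $M=ce^{n\alpha T}$.

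Let $\rho_j=1+\ex|x(jT)|^2$. As $\bar A$ is Hurwitz, $\rho_{j+1}\le c+ce^{-T/c}\rho_j$. For large $T$ this gives $\limsup_j\rho_j\le c$. The first phase then eventually costs at most $TJ(\bar F)+c$, the second at most $\sigma dT/2+c$, and the third at most $c$. Hence $J\le f(\bar F)+c/T$. Choosing $T$ to match the given $M$ completes the proof.
\end{proof}

The growth of $M$ in this construction does not come from large transients, since the transition matrices stay bounded as $T$ increases. It comes from the wait of $n$ periods before the full rate is realized.

\subsection{A closed form}

Let $\alpha_*=-\frac1n\tr(A-BF_*)$ be the \emph{mean} decay rate of the unconstrained optimal poles. This number, rather than the slowest pole, decides when stability starts to cost something.

\begin{cor}\label{cor:closed}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{eq:bounds}
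\frac{\sigma n}2\,\frac{[\alpha-\alpha_*]_+^2}{\alpha}\ \le\ J_\alpha-J_*\ \le\ \frac{\sigma n}2\,[\alpha-\alpha_*]_+ .
\end{equation}
If $V=\sigma S$ with $\sigma>0$, the first inequality is an equality, and
\[
\bar F=F_*+\sigma\gamma\,R^{-1}B\T\Sigma_{F_*}^{-1},\qquad \gamma=\frac{[\alpha-\alpha_*]_+}{2\alpha_*}.
\]
\end{cor}
\begin{proof}
The upper bound is $f(F_*)-J_*$. This settles the cases $\sigma=0$ and $\alpha\le\alpha_*$, so assume that neither holds. For every stabilizing $F$,
\begin{equation}\label{eq:diff}
A_F\T(X_F-X_*)+(X_F-X_*)A_F+(F-F_*)\T R(F-F_*)=0 .
\end{equation}
Let $V=\sigma S$, and let $F$ be the stated gain. Then $A_F\Sigma_{F_*}+\Sigma_{F_*}A_F\T=-(1+2\gamma)V$. So $F$ is stabilizing, $\tr A_F=-n\alpha$, and
\[
\Sigma_F=\frac{\Sigma_{F_*}}{1+2\gamma},\qquad X_F=X_*+\frac{\sigma\gamma^2}{1+2\gamma}\Sigma_{F_*}^{-1}.
\]
Thus \eqref{eq:stat} holds with $\mu=\frac\sigma2(1-\alpha_*^2/\alpha^2)$. Since $\tr(\Sigma_{F_*}^{-1}V)=2n\alpha_*$, the excess cost equals the left side of \eqref{eq:bounds}.

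For general $V$, we have $J(F)-J_*=\tr((X_F-X_*)V)$. By \eqref{eq:diff}, $X_F-X_*$ is positive semidefinite and independent of $V$. Replacing $V$ by $\sigma S$ can therefore only lower $f(F)-J_*$.
\end{proof}

Constant gains can be worse than $J_\alpha$ by an unbounded factor. Take the double integrator $\dot x_1=x_2+v_1$, $\dot x_2=u+v_2$, with $V=I$, $Q=\operatorname{diag}(1,0)$ and $R=1$. Here $\sigma=1$, and a stabilizing gain $F=(f_1,f_2)$ costs
\[
J(F)=\frac{(1+f_1)(1+f_1^2)}{2f_1f_2}+\frac{f_2}{2f_1}+\frac{f_2}2\ \ge\ \frac{f_1^2}{2f_2}.
\]
Poles with real part at most $-\alpha$ require $f_2\ge2\alpha$ and $f_1\ge\alpha(f_2-\alpha)$. Every such constant gain, including that of Anderson and Moore, thus costs at least $\alpha^3/4$. In contrast, inserting $F=(1,2)$ into \eqref{eq:main} gives $J_\alpha\le\alpha+2$ for $\alpha\ge1$.

\subsection{The role of the overshoot}

For linear laws, the rate $1/\log M$ in Theorem~\ref{th:main} cannot be improved when $\sigma>0$, unless a constant gain already solves the pole-constrained problem at cost $J_\alpha$.

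\begin{thm}\label{th:over}
In the setting of Theorem~\ref{th:main}, let $\sigma>0$. Let $J_\alpha^{\rm c}$ be the least cost of a constant gain whose poles all have real part at most $-\alpha$. If $\bar F$ is such a gain, then $J_\alpha^{\rm c}=J(\bar F)=J_\alpha$. Otherwise $J_\alpha^{\rm c}>J_\alpha$, and every admissible law $u=-F(t)x$ with degree of stability $\alpha$ and overshoot $M\ge2$ has
\[
J\ge J_\alpha+\frac c{\log M}.
\]
\end{thm}
\begin{proof}
The constant gains in question form a nonempty closed set on which $f(F)=J(F)$. By Step 1, the minimum over this set is attained. The statements on $J_\alpha^{\rm c}$ now follow from the uniqueness of $\bar F$.

Suppose that $\bar A$ has an eigenvalue with real part above $-\alpha$. Take a linear law as stated, with $x_0\sim\mathcal N(0,I)$, and let $\epsilon=J-J_\alpha$. By \eqref{eq:lower}, the upper time average of $\theta$ is at most $\epsilon$. We show that the gain must be close to $\bar F$ on most unit intervals, but cannot stay close for long.

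Because $A'$ is Hurwitz, there is a Euclidean norm on symmetric matrices in which $\Delta\mapsto A'\Delta+\Delta(A')\T$ is strictly dissipative. Let $z(t)$ be the norm of $\Delta(t)$. Since $\dot\Delta=\mathcal L$, \eqref{eq:rigid} gives, for some fixed $a>0$,
\[
\dot z\le-2az+c\sqrt{\theta(1+z)}\le-az+c(\sqrt\theta+\theta).
\]
Fix a small $\delta>0$ and put $z_\delta=[z-\delta/2]_+$. Young's inequality gives $\dot z_\delta\le-az_\delta+c_\delta\theta$ almost everywhere, where $c_\delta$ denotes constants that may also depend on $\delta$. So the upper time average of $z_\delta$ is at most $c_\delta\epsilon$, and
\[
\sup_{[j,j+1]}z_\delta\le\int_{j-1}^jz_\delta\,dt+c_\delta\int_{j-1}^{j+1}\theta\,dt .
\]
Call an integer $j$ \emph{good} if $z\le\delta$ on $[j,j+1]$ and $\int_j^{j+1}\theta\,dt\le\delta^2$. By Markov's inequality, the other integers have upper density at most $c_\delta\epsilon$.

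The state is Gaussian with covariance $\Sigma=\bar\Sigma+\Delta$, so $s=\Sigma^{-1}x$ and
\[
u'=\big(\bar F-F(t)+\kappa R^{-1}B\T(\Sigma^{-1}-N)\big)x .
\]
On a good interval, $\Sigma\succeq\bar\Sigma/2$ and $\|\Sigma^{-1}-N\|\le c\delta$. By \eqref{eq:rigid}, $\|F(t)-\bar F\|\le c(\sqrt\theta+\delta)$ there. Gronwall's inequality then gives $\|\Phi(j+1,j)-e^{\bar A}\|\le c\delta$.

Split $\xi=\xi_1+\xi_2$ along the invariant subspaces of $\bar A$ that belong to the eigenvalues of largest real part and to the remaining ones. In suitable norms,
\[
|e^{\bar A}\xi_1|\ge r_1|\xi_1|,\qquad |e^{\bar A}\xi_2|\le r_2|\xi_2|,\qquad r_1>\max(r_2,e^{-\alpha}).
\]
We can therefore fix $\delta$ and $\beta<\alpha$, independently of the law, with the following property. For good $j$, the matrix $\Phi(j+1,j)$ preserves the cone $|\xi_2|\le|\xi_1|$, and on this cone it multiplies $|\xi_1|$ by at least $e^{-\beta}$.

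A run of $\ell$ good integers thus implies $ce^{-\beta\ell}\le Me^{-\alpha\ell}$, so $\ell\le c\log M$. The integers that are not good must then have lower density at least $c/\log M$. Hence $\epsilon\ge c/\log M$.
\end{proof}

\section{Optimizing the cost rate with an estimated state}

The error of the observer \eqref{eq:obs} obeys $\dot e=(A-K(t)C)e+K(t)w-v$. Given a weight $Q_e\succeq0$, let
\[
J^e=\limsup_{T\to\infty}\frac1T\,\ex\int_0^Te\T Q_ee\,dt,\qquad \sigma_e=\max\{r\ge0:\ Q_e\succeq rC\T W^{-1}C\}.
\]
The next theorem gives the least mean squared error at a prescribed convergence rate.

\begin{thm}\label{th:obs}
Let $(A,C)$ be observable, $(A,V)$ stabilizable and $\alpha>0$. Over all bounded piecewise continuous gains $K(t)$ that give the error dynamics degree of stability $\alpha$, the infimum of $J^e$ is
\begin{equation}\label{eq:obsmain}
\min_K\Big\{J^e(K)+\frac{\sigma_e}2\big[n\alpha+\tr(A-KC)\big]_+\Big\},
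\end{equation}
where $K$ ranges over constant gains with $A-KC$ Hurwitz. It is approached by periodic gains. It equals $J_\alpha$ for the data $(A\T,C\T,V,W,Q_e)$ in place of $(A,B,Q,R,V)$.
\end{thm}
\begin{proof}
Denote \eqref{eq:obsmain} by $J^e_\alpha$. By Theorem~\ref{th:main}, it equals $J_\alpha$ for the dual data. A stabilizing $T$-periodic gain has cost
\[
\frac1T\int_0^T\!\!\int_{-\infty}^t\tr\Big(Q_e\Phi(t,t')\big(V+K(t')WK(t')\T\big)\Phi(t,t')\T\Big)dt'\,dt .
\]
The dual gain $F(t)=K(-t)\T$ has transition matrix $\Phi(-t',-t)\T$, and so it has the same degree of stability. By periodicity and the substitution $(t,t')\mapsto(-t',-t)$, it also has the same cost. This proves the theorem for periodic gains.

Now let $K(t)$ be any gain as stated, with overshoot $M$. Repeat its restriction to $[0,T]$ periodically, with $T$ large. The new gain has degree of stability $\alpha-(\log M)/T$. The error at the start of each period has a second moment bounded uniformly in $T$, and it adds a bounded amount to the cost of that period. Therefore the original gain satisfies
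\[
\frac1T\,\ex\int_0^Te\T Q_ee\,dt\ \ge\ J^e_{\alpha-(\log M)/T}-o(1).
\]
Since \eqref{eq:obsmain} is Lipschitz in $\alpha$, letting $T\to\infty$ gives $J^e\ge J^e_\alpha$.
\end{proof}

One might expect a controller/observer pair to pay both prices. It need not pay either, because each gain can act strongly while the other is switched off.

\begin{thm}\label{th:joint}
Let $(A,B)$ be controllable, $(A,C)$ observable, $(A,Q)$ detectable and $(A,V)$ stabilizable. Consider $u=-F(t)\hat x$ with the observer \eqref{eq:obs}. For every $\alpha>0$, the infimum of $J$ over bounded piecewise continuous periodic pairs $(F,K)$ that give the joint state $(x,e)$ degree of stability $\alpha$ equals $J_{\rm LQG}$.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{th:lqg}. For $\varepsilon\in(0,1]$, let $F_\varepsilon(t)$ be the continuous gain that minimizes $\int_0^1|u|^2dt+|x(1)|^2/\varepsilon$ for the noise-free plant. By controllability, the optimal value is at most $c|x(0)|^2$, uniformly in $\varepsilon$. Its transition matrix $\Phi_F$ thus satisfies
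\[
\|\Phi_F(1,0)\|\le c\sqrt\varepsilon,\qquad\|\Phi_F(t,0)\|\le c,\qquad\int_0^1\|F_\varepsilon(t)\Phi_F(t,0)\|^2dt\le c .
\]
Apply the same construction to $(A\T,C\T)$, then transpose and reverse time. This gives an observer gain $K_\varepsilon(t)$ with
\[
\|\Phi_K(1,0)\|\le c\sqrt\varepsilon,\qquad\|\Phi_K(1,t)\|\le c,\qquad\int_0^1\|\Phi_K(1,t)K_\varepsilon(t)\|^2dt\le c .
\]

In each period of length $T$, use $(F_*,K_*)$ for a time $T-2$, then $(0,K_\varepsilon)$ for one time unit, and then $(F_\varepsilon,0)$ for one time unit. Let $\rho$ be one plus the second moment of $(x,e)$ at the end of the first phase.

In the second phase $u=0$, so the cost and $\ex|x|^2$ are $O(\rho)$. By the bounds on $K_\varepsilon$ and the It\^o isometry, $\ex|e|^2=O(\rho)$ at its end. In the third phase, $\hat x$ evolves without noise under $\Phi_F$, while $\dot e=Ae-v$. So the cost and the final second moments are again $O(\rho)$. All these bounds are uniform in $\varepsilon$. The argument at the end of Step 7 now gives $J\le J_{\rm LQG}+c/T$ for large $T$.

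The dynamics of $(x,e)$ are block triangular, with diagonal blocks $A-BF(t)$ and $A-K(t)C$. Over one period, each block has a transition matrix of norm at most $c\sqrt\varepsilon$. For small $\varepsilon$, all Floquet multipliers therefore have modulus below $e^{-\alpha T}$, which gives degree of stability $\alpha$. Letting $T\to\infty$ completes the proof.
\end{proof}

In particular, the two gains cannot in general be designed separately. If we keep $F=F_*$, then \eqref{eq:square} gives $J=J_*+J^e$ with $Q_e=F_*\T RF_*$. For a scalar plant with $Q,V>0$ we have $\sigma_e>0$. By Theorem~\ref{th:obs} and Corollary~\ref{cor:closed}, any degree of stability beyond that of the Kalman filter then has a positive price, although speeding up the whole loop has none.

\section{Conclusions and recommendations}

Theorem~\ref{th:main} gives the exact price of a prescribed degree of stability under admissible memoryless state feedback. The price is set by the volume contraction that the decay rate implies, and the admissible nonlinear laws cannot lower it. Periodic linear gains approach it by contracting volume where this is cheapest and occasionally permuting the directions. Theorem~\ref{th:obs} transfers the result to linear observers, and Theorem~\ref{th:joint} shows that the price vanishes when both gains vary together.

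These results leave the overshoot and the size of the gains free. The exact optimum under a fixed bound on either remains open, as does the extension of Theorem~\ref{th:over} to nonlinear laws. For constant gains we have obtained a computable lower bound and, when $\sigma>0$, a test for its tightness, but not the optimum in general. It would also be worthwhile to find the analogue of \eqref{eq:sdp} for time-varying plants.

\end{document}
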